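# Predicting the Best-response Algorithm in Lattice Convex-Quadratic Games is PSPACE-complete with Three Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sankaranarayanan proved that the best-response (BR) algorithm terminates on a lattice convex-quadratic game whose interaction matrices have all singular values below 1. It then stops either at a pure Nash equilibrium or in a trap. We ask whether one can tell which of the two happens when the number of variables is fixed, so that each best response is easy to compute. We prove that this is PSPACE-complete when one player has one variable and the other has two, however small the singular values are. So is deciding whether the game has a trap at all. With one variable per player, both problems are solvable in polynomial time. For separable games they remain polynomial as long as some player has a single variable, and they are PSPACE-complete with two variables each. Finally, when all singular values exceed 1, deciding termination is PSPACE-complete with three variables per player.

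## 1 Introduction

Letting the players respond optimally to each other is the simplest way to search for a pure Nash equilibrium (PNE). Sankaranarayanan [15] studies this method for the following games.

**Definition 1.** In a *lattice convex-quadratic simultaneous game*, two players solve

$$\min_{x\in\Lambda_1}\ \tfrac12x^\top Q_1x+(C_1y+d_1)^\top x,\qquad\min_{y\in\Lambda_2}\ \tfrac12y^\top Q_2y+(C_2x+d_2)^\top y. \tag{LCQS}$$

Here $\Lambda_1\subset\mathbb R^{n_x}$ and $\Lambda_2\subset\mathbb R^{n_y}$ are lattices of full rank, and $Q_1,Q_2$ are symmetric positive definite. The *interaction matrices* are $R_i=Q_i^{-1}C_i$.

If all singular values of $R_1$ and $R_2$ are below 1, the BR algorithm stops at a PNE or in a cycle called a *trap* [15, Theorem 2]. The diameter of a trap is bounded in [15, Theorem 9]. These results do not say which outcome occurs, or how soon.

The computational obstacle named in [15] is that a best response is a closest vector problem. That obstacle disappears in fixed dimension [9]. The continuous best-response map is also a contraction, so it converges geometrically. It is therefore natural to ask: *with a fixed number of variables and weak interaction, is the BR algorithm fast, or at least predictable?* A small example shows that it need not be fast.

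**Example 1.** Let $q=5^r$ and consider

$$\min_{x\in\mathbb Z}\ (2x-y_1)^2,\qquad\min_{y\in\mathbb Z^2}\ 2(3y_1-2x-2qy_2)^2+(y_2-1)^2 .$$

The singular values are $1/2$ and $2/3$, and the origin is a PNE. The $y$-player chooses the $y_2\in\{0,1,2\}$ for which $3$ divides $x+qy_2$, and makes the first square vanish. The $x$-player answers with $(x+qy_2)/3$. One round thus divides $x$ by $3$ modulo $q$. Since $3$ generates the units modulo $5^r$, the start $x=1$ leads to a trap with at least $4\cdot5^{r-1}$ strategies, although the game is written with $O(r)$ bits.

We show that games of this size can carry out any polynomial-space computation.

**Contributions.**

1. With three variables in total and arbitrarily weak interaction, it is PSPACE-complete to decide whether the BR algorithm converges to a PNE. This holds for a given start and for all starts, even when the origin is the only PNE (Theorem 1). It also holds for three players with one variable each (Appendix B).
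2. Three is the exact threshold, since with two variables both problems are in P (Theorem 2).
3. We find the threshold for separable games too. The algorithm is polynomial if one player has a single variable, and the problems are PSPACE-complete otherwise (Theorem 3).
4. When all singular values exceed 1, only finitely many starts avoid divergence [15, Theorem 3]. Recognizing them is PSPACE-complete in fixed dimension (Theorem 4).

### 1.1 Related Literature

**Integer programming games and the BR algorithm.** Deciding whether an integer programming game has an equilibrium is $\Sigma_2^p$-hard [4], while fixing the dimension makes pure equilibria tractable for suitable piecewise-linear payoffs [11]. Traps are closely related to the sink equilibria of [7]. Fabrikant and Papadimitriou [6] and Mirrokni and Skopalik [13] prove PSPACE-completeness for questions about sink equilibria. In their games the number of decision variables grows with the input.

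**Iterated integer maps.** The closest result is that of Baier et al. [1, Theorem 6]: reachability in hyperbolic linear systems with rounding is PSPACE-complete. Their reduction needs unbounded dimension [1, Remark 11]. Appendix B gives hardness in dimension four for rounding to the nearest integer. On the line, PSPACE-hardness is known for piecewise-affine maps with a growing number of pieces [2, 5], and for a nondeterministic choice among a few affine maps [16]. Our dynamics are deterministic and have a constant number of coefficients.

**Borrowed ideas.** Example 1 is a shift register with carry, as in [10]. Recurrences that apply one linear test to past bits go back to Caianiello [3], and Joshi et al. [8] use iterated threshold tests to emulate circuits. Sidon sets, restarting counters and the aggregation of linear equations are classical devices. Following the orbits of discontinuities, as we do in Section 3.5, is standard for piecewise contractions [14].

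## 2 Definitions and Algorithm descriptions

### 2.1 The game and its encoding.

All data, including lattice bases, are rational and written in binary, and $L$ denotes the input length. We freely rescale an objective or add terms that its player does not control. A player's *target* is the continuous minimizer of their objective. For the $x$-player it is $-R_1y-Q_1^{-1}d_1$. If $Q_i=I$, a best response is a lattice point nearest to the target.

A game is *separable* if $Q_1,Q_2$ are diagonal and both lattices are products of one-dimensional lattices. Best responses then round each coordinate of the target separately. We write $[\,\cdot\,]$ for the nearest integer, with halves rounded down.

### 2.2 The BR algorithm.

Let $\mathcal B_1(y)$ and $\mathcal B_2(x)$ be the lexicographically smallest best responses. Our hardness proofs do not depend on this tie-breaking rule. The BR algorithm iterates

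$$(x^{i+1},y^{i+1})=(\mathcal B_1(y^i),\mathcal B_2(x^i)) \tag{1}$$

and *terminates* when a profile repeats. It *converges* if the resulting cycle is a single profile, which is then a PNE. Otherwise the cycle is a *trap*. We study three problems.

- **Conv:** given a game and a start, does the algorithm converge?
- **AllConv:** given a game, does it converge from every start?
- **Term:** given a game and a start, does it terminate?

A *chain* is a sequence of strategies, alternating between the players, in which each is a best response to the preceding one, with ties broken arbitrarily. Iteration (1) interleaves the chains $x^0,y^1,x^2,\dots$ and $x^1,y^2,x^3,\dots$.

### 2.3 Adequate objectives.

Following [15], the objectives are *positively adequate* if all singular values of $R_1,R_2$ are below 1, and *negatively adequate* if all are above 1. Matrix norms are spectral norms.

Under positive adequacy, **AllConv** holds exactly when $g=\mathcal B_1\circ\mathcal B_2$ has a single periodic point. Indeed, if there is only one, both chains end there. If $x\neq x'$ are periodic, both recur forever from the start $(x,\mathcal B_2(x'))$.

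## 3 Main Results.

We first state the four theorems. We then show that a binary recurrence governed by one linear equation can simulate polynomial space (Theorem 5). Next we store its recent history in one integer, in such a way that a single rounding tests the equation (Propositions 6 and 7). The hardness proofs follow, and the polynomial cases come last. Membership in PSPACE is proved in Appendix A.

### 3.1 The complexity of predicting the algorithm.

Throughout, $\varepsilon\in(0,1)$ is an arbitrary fixed rational number.

**Theorem 1.** *For games with $n_x=1$, $n_y=2$ and $\|R_1\|,\|R_2\|\le\varepsilon$, both **Conv** and **AllConv** are PSPACE-complete. Hardness holds for games whose only PNE is the origin, and under either one of the following restrictions:*

*(a) $\Lambda_1=\mathbb Z$ and $\Lambda_2=\mathbb Z^2$;*

*(b) $Q_1$ and $Q_2$ are identity matrices.*

**Theorem 2.** *For positively adequate games with $n_x=n_y=1$, both problems are in P.*

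**Theorem 3.** *Consider separable games with $\|R_1\|,\|R_2\|\le\varepsilon$.*

*(i) If $n_x=1$ and $n_y=n$ is fixed, the algorithm terminates within $O(L^{2n+2})$ iterations, and **Conv** and **AllConv** are in P.*

*(ii) If $n_x=n_y=2$, both problems are PSPACE-complete.*

Adding variables that interact with nothing preserves hardness. Hence Theorems 1–3 settle every fixed pair $(n_x,n_y)$, for general and for separable games.

**Theorem 4.** *For negatively adequate games with $n_x=n_y=3$, **Term** is PSPACE-complete, even if all singular values exceed a prescribed constant.*

**Remark 1.** The sufficient condition for termination in [15] involves only the interaction matrices. The running time also depends on the lattices and on $Q_1,Q_2$. If (a) and (b) are imposed together, rounding errors are bounded by a constant. After $O(L)$ iterations the profile then stays in a ball of constant radius around the continuous equilibrium, so both problems are easy.

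### 3.2 A recurrence governed by one equation.

Given integers $w_1,\dots,w_m,\tau$, consider binary sequences obeying

$$b_t=1\iff\sum_{\ell=1}^m w_\ell\,b_{t-\ell}=\tau. \tag{2}$$

**Theorem 5 (Recurrence Theorem).** *Let $\mathcal L$ be a language in PSPACE. From a word $\omega$ one can compute in polynomial time integers $w_1,\dots,w_m$, an integer $\tau>0$ and a string $\bar b$ of $m+1$ bits such that:*

*(i) the only constant sequence obeying (2) is zero;*

*(ii) if $\omega\notin\mathcal L$, every sequence obeying (2) for all large $t$ is eventually zero;*

*(iii) if $\omega\in\mathcal L$, the sequence that begins with $\bar b$ and is continued by (2) has a one among any $m$ consecutive terms.*

*Proof of Theorem 5.*

**A circuit evaluated cyclically.** Take a deterministic polynomial-space machine deciding $\mathcal L$. Encode its configurations on input $\omega$ by $h\ge3$ bits, with $h$ polynomial in $|\omega|$, and let $q_0$ be the initial configuration. A polynomial-size circuit computes a map $\operatorname{next}$ on $\{0,1\}^h$ that performs one step and fixes halting configurations. Its values on strings that encode nothing are irrelevant. Define a partial map on pairs of a string and an $h$-bit counter by

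$$F(q,i)=\begin{cases}(\operatorname{next}(q),\,i+1)&\text{if } i<2^h-1,\\ (q_0,0)&\text{if } i=2^h-1\text{ and }q\text{ is accepting}.\end{cases}$$

Every infinite orbit passes through $(q_0,0)$, and the machine halts within $2^h-1$ steps. So $(q_0,0)$ is periodic if $\omega\in\mathcal L$, and $F$ has no infinite orbit otherwise.

We iterate $F$ using gates $0,\dots,N-1$, evaluated in repeated sweeps. The first $2h$ gates copy the last $2h$ gates of the previous sweep. The others evaluate $F$ in topological order and leave the result in the last $2h$ gates. Gate $k$ applies a Boolean function $f_k$ to the values produced $p_k$ and $p_k'$ steps earlier, where $1\le p_k,p_k'\le N-1$. One $f_k$ is partial, and fails exactly when $F$ is undefined. Here $N\geq 3$ is polynomial in $|\omega|$.

A *symbol* is a triple $s=(k,\xi,\xi')$ for which $f_k(\xi,\xi')$ is defined. Its *gate* is $k$ and its *value* is $f_k(\xi,\xi')$. For $1\le j\le N-1$, write $s'\to_j s$ if

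- the gate of $s'$ is $k-j$ modulo $N$;
- the value of $s'$ is $\xi$ in case $j=p_k$, and is $\xi'$ in case $j=p_k'$.

In particular, $s'\to_j s$ implies $s'\ne s$. A *run* is a sequence of symbols with $s_{i-j}\to_j s_i$ whenever $1\le j\le N-1$ and both terms exist. Any $N-1$ consecutive terms of a run determine the next one, and after its first sweep a run follows an orbit of $F$. Thus there is no infinite run if $\omega\notin\mathcal L$. If $\omega\in\mathcal L$, the orbit of $(q_0,0)$ gives a two-sided infinite run.

**Symbols as time offsets.** Identify the symbols with $1,\dots,S$, and put $a(s)=s+2Ss^2$. For $s\ne s'$, the difference $a(s)-a(s')$ determines the pair $(s,s')$. Indeed, its residue modulo $2S$ gives $s-s'$, and the remaining part gives $s+s'$. Set

$$A=a(S),\qquad P=2A,\qquad m=(N-1)P+A.$$

Call $\ell\in\{1,\dots,m\}$ *useful* if $\ell=jP+a(s)-a(s')$ for some $s'\to_j s$. Since $|a(s)-a(s')|<A$, a useful $\ell$ determines $j$, $s$ and $s'$. Denote the first two by $j(\ell)$ and $s(\ell)$.

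Call a time $t$ *legal with label $s$* if there are *predecessors* $s^{(j)}\to_j s$ such that

$$\{\ell\in\{1,\dots,m\}: b_{t-\ell}=1\}=\{jP+a(s)-a(s^{(j)}):1\le j\le N-1\}.$$

A time is legal with some label exactly when, for all $1\le j\le N-1$,

$$\sum_{\ell\text{ not useful}}b_{t-\ell}=0,\qquad\sum_{j(\ell)=j}b_{t-\ell}=1,\qquad\sum_{j(\ell)=j}s(\ell)\,b_{t-\ell}-\sum_{j(\ell)=1}s(\ell)\,b_{t-\ell}=0.$$

In each equation the two sides differ by at most $mS$. Multiply the equations by distinct powers of $mS+1$ and add them. The sum holds if and only if they all hold. We take this sum as the equation in (2), so that $\tau>0$ and (2) says that $b_t=1$ exactly at legal times. A legal time has only $N-1<m$ ones among the preceding $m$ bits, which proves (i).

We need one observation. If $t$ is legal, the last two ones before $t$ are

$$P+a(s^{(1)})-a(s^{(2)}) \tag{3}$$

steps apart. The symbols $s^{(1)}$ and $s^{(2)}$ have different gates, so this gap determines $s^{(1)}$.

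**Every surviving sequence is a run.** Suppose a sequence obeys (2) for large $t$ and has ones at infinitely many times $t_1<t_2<\cdots$. For large $i$, the time $t_i$ is legal, with some label $s_i$. Legality of $t_{i-1}$ gives $t_{i-1}-t_{i-2}=P+a(s_{i-1})-a(s')$ for some $s'\ne s_{i-1}$. By (3), the first predecessor at time $t_i$ is $s_{i-1}$. Hence $t_i-t_{i-1}=P+a(s_i)-a(s_{i-1})$, and summing gives

$$t_i-t_{i-j}=jP+a(s_i)-a(s_{i-j}).$$

So the $j$-th predecessor at time $t_i$ is $s_{i-j}$. A tail of $(s_i)$ is therefore an infinite run, and $\omega\in\mathcal L$. This proves (ii).

**Every run is reproduced.** Given a two-sided infinite run, put ones exactly at the times $t_i=iP+a(s_i)$. Then $t_i-t_{i-j}\le m$ if and only if $j\le N-1$, so each $t_i$ is legal.

Conversely, let $t\in(t_{i-1},t_i]$ be legal with label $s$. By (3), its first predecessor is $s_{i-1}$. It follows that $t=iP+a(s)$, and then that $s^{(j)}=s_{i-j}$ for all $j$. These symbols determine the next term of the run, so $s=s_i$ and $t=t_i$. The sequence therefore obeys (2). Its consecutive ones are fewer than $P+A\leq m$ steps apart.

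Let $\bar b$ consist of $m+1$ consecutive bits of the sequence obtained in this way from the first three sweeps starting at $(q_0,0)$. These sweeps are defined and computable whether or not $\omega\in\mathcal L$. This proves (iii). ∎

### 3.3 Storing the recurrence in one integer.

Given (2) with $\tau>0$, put $W=1+\tau+\sum_\ell|w_\ell|$. Let $\beta$ be the least multiple of $W$ with $\beta\ge\max\{16W,\ m+1,\ 4/\varepsilon\}$, and set

$$B=\beta^2,\qquad\theta=\frac1\beta+\frac1W\sum_{\ell=1}^m w_\ell B^{\ell-m-1}.$$

These numbers have polynomial bit length. We have $\beta\ge32$, $\frac1{2\beta}<\theta<\frac2\beta$ and $\theta B^{m+1}\in\mathbb Z$.

The *register* of a binary sequence at time $t$ is $X_t=\sum_{\ell=1}^{m+1}b_{t-\ell}B^{m+1-\ell}$. It satisfies

$$X_{t+1}=\frac{X_t-b_{t-m-1}}B+B^mb_t. \tag{4}$$

Let $r_t\in\{0,\dots,W-1\}$ be the residue of $\sum_\ell w_\ell b_{t-\ell}-\tau$ modulo $W$. By the choice of $W$, the equation in (2) holds if and only if $r_t=0$.

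**Proposition 6.** *For every binary sequence, $\theta X_t-\dfrac\tau W\equiv\dfrac{r_t}W+\delta_t\pmod 1$ with $|\delta_t|<\dfrac1{4W}$.*

*Proof of Proposition 6.* For $1\le\ell\le m$,

$$\theta B^{m+1-\ell}=\frac{B^{m+1-\ell}}\beta+\sum_{\ell'=1}^m\frac{w_{\ell'}}WB^{\ell'-\ell}.$$

The first term and the terms with $\ell'>\ell$ are integers. The term $\ell'=\ell$ is $w_\ell/W$. The other terms add up to less than $1/(B-1)$ in absolute value. The last digit of $X_t$ contributes at most $\theta$. The total error is thus at most $m/(B-1)+\theta<3/\beta<1/(4W)$. ∎

The next proposition lets us handle starts that are not registers.

**Proposition 7.** *Let $(b_t)_{t\in\mathbb Z}$ be a binary sequence. Let $x_0,x_1,\dots$ be integers such that $x_{t+1}$ is an integer nearest to $x_t/B+B^mb_t+e_t$, where $|e_t|\le1/8$. Then $x_t=X_t$ for all large $t$. If $x_0=X_0$, this holds for all $t\ge0$.*

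*Proof of Proposition 7.* By (4), the integers $D_t=|x_t-X_t|$ satisfy $D_{t+1}\le(D_t+1)/B+5/8$. The right side is below $1$ if $D_t=0$, and below $D_t$ otherwise. ∎

### 3.4 Hardness.

Apply Theorem 5 to a PSPACE-complete language $\mathcal L$, and let $\bar X$ be the register holding $\bar b$. Since PSPACE is closed under complement, we may reduce from either $\mathcal L$ or its complement.

*Proof of Theorem 1.* Set

$$\alpha=\frac1{\theta B},\qquad K=\theta B^{m+1}+\frac12,\qquad c=\frac12-\frac\tau W,\qquad\gamma=\frac14-\frac1{2W}.$$

Then $\alpha<2/\beta$, $|c|<1/2$ and $0\le\gamma<1/4$, and $K>1$ is a half-integer. Writing $y=(v,b)$, consider the game

$$\min_{x\in\mathbb Z}\ (x-\alpha v)^2,\qquad\min_{(v,b)\in\mathbb Z^2}\ (v-Kb-\theta x-c)^2+K^2b(b-1)+\gamma b. \tag{5}$$

Both objectives are strictly convex. The interaction matrices are $-(\alpha,0)$ and $-(\theta,0)^\top$, whose norms are below $\varepsilon$.

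**The best responses.** Given $x$, let $\phi$ be the distance from $\theta x-\tau/W$ to $\mathbb Z$. Since $K$ is a half-integer, the least cost of the $y$-player is $\phi^2+\gamma$ with $b=1$, and $(\frac12-\phi)^2\le\frac14$ with $b=0$. Every other $b$ costs more than $1$. So $b\in\{0,1\}$, and the choice is decided by the sign of

$$\left(\tfrac12-\phi\right)^2-(\phi^2+\gamma)=\frac1{2W}-\phi.$$

Suppose $x=X_t$ is a register. By Proposition 6, $\phi<\frac1{4W}$ if $r_t=0$, and $\phi>\frac3{4W}$ otherwise. The $y$-player therefore chooses $b$ exactly as (2) prescribes.

For any integer $x$, a best response has $v=Kb+\theta x+e$ with $|e|\le1$. The next target of the $x$-player is

$$\alpha v=\frac xB+B^mb+\alpha\left(e+\frac b2\right).$$

The last term is at most $3/\beta<1/8$ in absolute value.

**The chains.** Let $x_0,(v_0,b_0),x_1,(v_1,b_1),\dots$ be any chain, and put $b_t=0$ for $t<0$. By Proposition 7, $x_t=X_t$ for all large $t$. From then on the bits obey (2).

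The origin is a PNE, because $0$ is a register, $\tau\neq0$ and $|c|<1/2$. Any PNE gives a constant chain. Its bits vanish by Theorem 5(i), which forces $x=0$ and $v=0$. So the origin is the only PNE.

If $\omega\notin\mathcal L$, Theorem 5(ii) shows that every chain ends at the origin. The algorithm then converges from every start. If $\omega\in\mathcal L$, start at $(\bar X,\mathcal B_2(\bar X))$. By Proposition 7, the iterates $x^0,x^2,\dots$ are the registers of the sequence in Theorem 5(iii). They are never zero, so the algorithm ends in a trap. This proves hardness of both problems under (a).

**Restriction (b).** Use the coordinates $y'=(v-Kb,\ Kb)$, which range over a rational lattice. Up to a constant, the $y$-player's objective is the squared distance from $y'$ to $(\theta x+c,\ \frac K2-\frac\gamma{2K})$. The $x$-player's target is $\alpha(y_1'+y_2')$. After halving the objectives, both quadratic forms are identities. The interaction matrices have norms $\sqrt2\,\alpha\le\varepsilon$ and $\theta\le\varepsilon$. ∎

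**Remark 2.** The proof concerns chains, so it applies equally when the players move in turn. In particular, it is PSPACE-hard to decide whether the game (5) has a sink equilibrium [7] other than its PNE.

*Proof of Theorem 3(ii).* Put $c'=\frac12+\frac1{2W}-\frac\tau W$, so that $|c'|<\frac12$. For an integer $X$, let $\eta(X)=[\theta X+c']-(\theta X+c')$. Proposition 6 gives

$$\eta(X_t)=\frac12-\frac{r_t+1/2}W-\delta_t. \tag{6}$$

Hence $\eta(X_t)$ is above $\frac12-\frac1W$ if $r_t=0$, and below it otherwise. Moreover, $\theta X_t+c'$ is more than $\frac1{4W}$ away from every half-integer.

Take $Q_1=Q_2=I$, $\Lambda_1=\mathbb Z\times B^m\mathbb Z$ and $\Lambda_2=\beta^{-1}\mathbb Z^2$. Write $x=(u,B^mb)$ and $y=(z,v)/\beta$ with integers $u,b,z,v$. In these integer coordinates, let the targets be

$$z\leftarrow u+B^mb,\qquad v\leftarrow\theta(u+B^mb)+c',$$

$$u\leftarrow\frac zB,\qquad b\leftarrow\frac12+B^{-m-1}\Big(v-\theta z-c'-\frac12+\frac1W\Big).$$

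In the coordinates $x,y$, every entry of $R_1$ and $R_2$ is at most $1/\beta$ in absolute value. Both norms are thus at most $2/\beta\le\varepsilon$.

After any response of the $y$-player, $v$ is an integer nearest to $\theta z+c'$. The next $b$ therefore lies in $\{0,1\}$, and by (6) it obeys (2) whenever $z$ is a register. The next $z$ is an integer nearest to $z/B+B^mb$. So Proposition 7 applies to the successive values of $z$ along any chain.

As in the proof of Theorem 1, the origin is the only PNE, and all chains end there if $\omega\notin\mathcal L$. If $\omega\in\mathcal L$, the chain starting from $(u,b)=(\bar X,0)$ never reaches it. ∎

*Proof of Theorem 4.* Take the game of Theorem 1(b). Its targets have the form $x\leftarrow p^\top y$ and $y\leftarrow qx+u$, with $p,q,u\in\mathbb Q^2$ and $\|p\|,\|q\|\le1$. Choose a positive integer $U$ of polynomial bit length that bounds all registers, the norms of the best responses to them, $\|u\|$ and the covering radius of $\Lambda_2$. Fix an integer $G\ge5$ and put $H=10GU$.

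Give the first player new variables $\tilde x\in H\mathbb Z^2$, and the second a new variable $\tilde y\in H\mathbb Z$. Keep $Q_1=Q_2=I$, and use the targets

$$x\leftarrow p^\top y+G\tilde y,\qquad\tilde x\leftarrow Gy,\qquad y\leftarrow qx+u+G\tilde x,\qquad\tilde y\leftarrow\frac H2+G\Big(\frac12-x\Big).$$

Each interaction matrix is $G$ times a signed permutation matrix plus a matrix of norm at most 1. Its singular values are thus at least $G-1$. The constant terms and the rounding errors of one iteration have total norm at most

$$\Big(U+\frac H2+\frac G2\Big)+\Big(\frac12+U+\frac{\sqrt3}2H\Big)\le2H.$$

So once a profile has norm at least $H$, its norm at least doubles in every iteration.

Start at $(\bar X,\mathcal B_2(\bar X))$ with the new variables zero. As long as $x$ is a nonzero register, every coordinate of the new targets lies in $(-H/2,H/2)$. The new variables then stay zero, and the old ones move as before. If $\omega\in\mathcal L$, this continues forever within a finite set, and the algorithm terminates. If $\omega\notin\mathcal L$, then $x$ eventually becomes $0$. The next value of $\tilde y$ is $H$, and the iterates diverge. ∎

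### 3.5 The polynomial cases.

*Proof of Theorem 2.* Each $\mathcal B_i$ rounds an affine function of one variable, so it is monotone. Four iterations of (1) send $(x,y)$ to $(h_1(x),h_2(y))$, where $h_1=(\mathcal B_1\circ\mathcal B_2)^2$ and $h_2=(\mathcal B_2\circ\mathcal B_1)^2$ are nondecreasing. The orbit of $x^0$ under $h_1$ is therefore monotone, and it is bounded. If $h_1(x^0)\ge x^0$, it ends at the least fixed point that is at least $x^0$. Otherwise it ends at the greatest fixed point that is at most $x^0$. The same holds for $h_2$.

The fixed points of $h_i$ are described by eight linear inequalities in four integer variables. Strict inequalities can be made weak after clearing denominators. Integer linear programs in fixed dimension are solvable in polynomial time [12], so both limits can be computed. They form a profile on the final cycle, and **Conv** holds exactly when (1) fixes this profile.

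The periodic points of $g$ are the fixed points of $h_1$. By Section 2.3, **AllConv** is decided by comparing the least and the greatest of them. ∎

*Proof of Theorem 3(i).* Implied constants depend only on $n$ and $\varepsilon$. After rescaling so that $\Lambda_1=\mathbb Z$,

$$g(x)=\Big[c_0+\sum_{i=1}^n\mu_i\,[\nu_ix+c_i]\Big],\qquad\sum_i|\mu_i\nu_i|=\sum_i|(R_1)_i(R_2)_i|\le\lambda:=\varepsilon^2 .$$

Absorb the terms with $\nu_i=0$ into $c_0$, decreasing $n$ if necessary. Put $\ell_i=\max\{1,1/|\nu_i|\}$, order the terms so that $\ell_1\ge\dots\ge\ell_n$, and put $\ell_{n+1}=1$.

Since $|g(x)|\le\lambda|x|+2^{O(L)}$, there is an integer interval $I$ of length $D=2^{O(L)}$ with $g(I)\subseteq I$ that contains $x^0$, $x^1$ and all periodic points. Choose $T=O(L)$ with $\lambda^TD\le1$.

For $0\le j\le n$, a *$j$-cell* is a maximal subinterval of $I$ on which the first $j$ inner roundings are constant. An *$(n+1)$-cell* is a single point of $I$. If $x,x'$ share a $j$-cell with $j\le n$, then $|\mu_i|\le|\mu_i\nu_i|\ell_i$ gives

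$$|g(x)-g(x')|\le1+\sum_{i>j}|\mu_i|\big(|\nu_i||x-x'|+1\big)\le\lambda|x-x'|+2\ell_{j+1}. \tag{7}$$

We construct families $\mathcal C_j$ of $j$-cells covering $g^{jT}(I)$, beginning with $\mathcal C_0=\{I\}$. Given $\mathcal C_j$, let $E$ be the set of endpoints of its cells, and put $E_t=E\cup g(E)\cup\dots\cup g^t(E)$.

Take $x\in g^{jT}(I)$, and let $\Delta_t$ be the distance from $g^t(x)$ to $E_t$. The point $g^t(x)$ still belongs to $g^{jT}(I)$, so it lies in a cell of $\mathcal C_j$. Both endpoints of this cell are in $E_t$, so a nearest point of $E_t$ lies in the same cell. By (7), $\Delta_{t+1}\le\lambda\Delta_t+2\ell_{j+1}$. Hence

$$\Delta_T\le\varrho_j:=\frac{3\ell_{j+1}}{1-\lambda}.$$

We may therefore let $\mathcal C_{j+1}$ consist of the $(j+1)$-cells within distance $\varrho_j$ of $E_T$.

An integer interval of radius $\varrho_j$ meets $O(1)$ such cells. For $j<n$, the $i$-th rounding changes at most $2\varrho_j/\ell_i+1=O(1)$ times on it when $i\le j+1$. For $j=n$, the interval has $O(1)$ points. Thus $|\mathcal C_{j+1}|=O(T|\mathcal C_j|)$.

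In the end, $\mathcal C_{n+1}$ is a list of $M=O(L^{n+1})$ points that covers $g^{(n+1)T}(I)$, and we have computed it in polynomial time. The orbits of $x^0$ and $x^1$ under $g$ become periodic within $(n+1)T+M$ steps, with periods at most $M$. So a profile repeats within $O(L^{2n+2})$ iterations, and simulation decides **Conv**. The list contains all periodic points of $g$, so we can count them and decide **AllConv**. ∎

## 4 Limitations and Future Work

Our games have coefficients with many digits. This is unavoidable. If the dimension and $\varepsilon$ are fixed and the data are written in unary, only polynomially many profiles can occur. The reductions also tune a linear term so that one player is always close to a tie, and we make no claim about random linear terms.

Two cases remain open. We do not know whether Theorem 4 holds with two variables per player. We also do not know whether the BR algorithm is polynomial in fixed dimension for potential games with weak interaction. There, alternating strict improvements cannot cycle, so the restarting computation of Theorem 5 is not available.

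## A Auxiliary results

The following is the bounded-region argument of [1, 15], with attention to bit lengths.

**Proposition 8.** *For positively adequate games, **Conv** and **AllConv** are in PSPACE. For negatively adequate games with $n_x=n_y$, **Term** is in PSPACE.*

*Proof of Proposition 8.* Rounding a target in the given lattice basis produces a lattice point within distance $2^{\operatorname{poly}(L)}$. A best response is no farther away in the $Q_i$-norm, and $Q_i$ has condition number at most $2^{\operatorname{poly}(L)}$. With $z=(x,y)$, iteration (1) therefore reads

$$z^{i+1}=Jz^i+e^i,\qquad J=-\begin{pmatrix}0&R_1\\R_2&0\end{pmatrix},\qquad\|e^i\|\le\Gamma=2^{\operatorname{poly}(L)}.$$

In the two cases, respectively, $I-J^\top J$ and $J^\top J-I$ are rational positive definite matrices of polynomial bit length. So for some $\rho=2^{-\operatorname{poly}(L)}$ we have $\|Jz\|\le(1-\rho)\|z\|$ in the first case, and $\|Jz\|\ge(1+\rho)\|z\|$ in the second.

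In the first case, every ball about the origin of radius at least $\Gamma/\rho$ is invariant, and all cycles lie in the smallest such ball. In the second case, an iterate outside that ball diverges. The relevant lattice points have polynomial bit length, and best responses can be found by enumeration in polynomial space. Simulation with a step counter decides **Conv** and **Term**. Trying every start in the ball decides **AllConv**. ∎

## B Extension to multiple players

With more players, all of them respond simultaneously to the previous profile, as in [15, Appendix B]. Let $J$ be the linear part of the map from profiles to targets.

**Theorem 9.** *For three players with one variable each and $\|J\|\le\varepsilon$, both **Conv** and **AllConv** are PSPACE-complete.*

*Proof of Theorem 9.* Membership follows as in Proposition 8. For hardness, let $\hat w_1,\dots,\hat w_{\hat m}$ and $\tau$ be the coefficients given by Theorem 5. Apply Section 3.3 with $m=2\hat m-1$, $w_{2\ell-1}=\hat w_\ell$ and $w_{2\ell}=0$. Define $c'$ as in the proof of Theorem 3(ii).

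The three strategies are $u$, $v/\theta$ and $\beta B^mb$, with $u,v,b\in\mathbb Z$. Write $\eta_t=v_t-\theta u_t-c'$, and choose the targets so that

$$u_{t+1}=\Big[\frac{v_t}{\theta B}+B^mb_t\Big],\qquad v_{t+1}=\Big[\theta\Big(\frac{u_t}B+B^mb_t\Big)+c'\Big],$$

$$b_{t+1}=\Big[\frac12+B^{-m-1}\Big(\eta_t-\frac12+\frac1W\Big)\Big].$$

In terms of the strategies, $J$ has zero diagonal and entries at most $1/\beta$ in absolute value. Hence $\|J\|\le2/\beta\le\varepsilon$.

The first two equations give

$$|\eta_{t+1}|\le\frac{|\eta_t+c'|}B+\frac{1+\theta}2\le\frac{|\eta_t|}B+\frac34.$$

So eventually $|\eta_t|\le1$, and then $b_t\in\{0,1\}$. From then on $v_t/(\theta B)$ is within $3/\beta$ of $u_t/B$, and Proposition 7 gives $u_t=X_t$ for large $t$.

By (4), the number rounded to obtain $v_{t+1}$ is now within $\theta/B<\frac1{4W}$ of $\theta X_{t+1}+c'$. The margin noted after (6) gives $v_{t+1}=[\theta X_{t+1}+c']$. For large $t$, equation (6) therefore shows that

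$$b_{t+1}=1\iff\sum_{\ell=1}^{\hat m}\hat w_\ell\,b_{t+1-2\ell}=\tau.$$

These are two interleaved copies of the recurrence in Theorem 5. By parts (i) and (ii) of that theorem, the origin is the only fixed point, and every orbit reaches it if $\omega\notin\mathcal L$.

For the start, write each bit of $\bar b$ twice, and call the last $m+2$ bits $b_{-m-1},\dots,b_0$. Take $u_0=X_0$ and $v_0=[\theta X_0+c']$. The description above then holds from $t=0$ on. If $\omega\in\mathcal L$, part (iii) shows that $u_t$ never vanishes. ∎

In the coordinates $(u,v,b)$, this iteration is a rounded affine map of $\mathbb Z^3$. A fourth coordinate, started at $1$ and updated by $z\mapsto[3z/4]$, supplies the constant terms. Thus the rounded reachability problem of [1] is PSPACE-hard in dimension four, for rounding to the nearest integer and matrices of spectral radius below 1.
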